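# SIMULTANEOUS SHARP ESTIMATION OF DERIVATIVES OVER CONVEX CLASSES

Claude

*Autonomous unpublished manuscript*

We study the filtering model under integrated squared error. Over a given bounded convex class whose moduli of continuity are negligible relative to the minimax risks, finitely many derivatives of one estimate can all be asymptotically sharp minimax. This covers every periodic Sobolev class $W_p^\alpha Q$, $1\le p\le\infty$. One estimate that uses none of $(\alpha,p,Q)$ is sharp for every order $k<\alpha$ with $p(2\alpha+1)>4k+2$. For a given class $W_2^\alpha Q$, the relative remainder can be made exponentially small in $n^{1/(2\alpha+1)}$, but not zero. The estimates are obtained from a minimax theorem and are not explicit.

*Key words and phrases.* Adaptation, convex classes, derivatives, filtering, minimax, Sobolev functions.

## 1. Introduction

The same fitted curve is often used to read off level, slope and curvature. For rates of convergence this usually costs nothing; see Stone (1982). For constants the question is harder, because each derivative has its own least favorable prior.

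We observe

$$dY_n(t)=f(t)\,dt+n^{-1/2}dW(t),\qquad 0\le t\le1,\tag{1.1}$$

where $W$ is a standard Brownian motion and $f$ is one-periodic. All classes consist of functions with zero mean. A free mean would be estimated by $\int dY_n$. This adds $n^{-1}$ to both the risk and the minimax risk for $f$ itself, so our upper bounds carry over.

Write $f=\sum_{j\ge1}\theta_j\varphi_j$, where $\varphi_{2l-1}(t)=\sqrt2\sin 2\pi lt$ and $\varphi_{2l}(t)=\sqrt2\cos2\pi lt$. Put $\sigma_j=2\pi\lceil j/2\rceil$ and $\|f\|_k^2=\sum\sigma_j^{2k}\theta_j^2$. For integer $k$ this is $\int(f^{(k)})^2$, and we write $\|f\|$ for $\|f\|_0$. Set

$$\mathcal R_k(\hat f,\mathcal F)=\sup_{f\in\mathcal F}E_f\|\hat f-f\|_k^2,\qquad R_k(n,\mathcal F)=\inf_{\hat f}\mathcal R_k(\hat f,\mathcal F).$$

The price of using one estimate for a finite set $K$ of orders is

$$\Delta_n(\mathcal F,K)=\inf_{\hat f}\max_{k\in K}\frac{\mathcal R_k(\hat f,\mathcal F)}{R_k(n,\mathcal F)}-1 .$$

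For integer $\alpha\ge1$, let $W_p^\alpha Q=\{f:\|f^{(\alpha)}\|_{L_p}\le Q^{1/2}\}$ and $K_\alpha=\{0,\dots,\alpha-1\}$.

Efromovich (1998) proved that the data-driven estimate of Efromovich and Pinsker (1984) is sharp minimax over $W_2^\alpha Q$, $\alpha\ge2$, for all $k\in K_\alpha$. In particular, $\Delta_n(W_2^\alpha Q,K_\alpha)\to0$. The proof compares the estimate with the best linear filter, which is sharp for ellipsoids.

The later results known to us are of three kinds.

- For ellipsoids, sharp blockwise estimation was developed by Cavalier and Tsybakov (2002) and Cai, Low and Zhao (2009). Matsuda (2022) treats vector signals and all quadratic weightings of their components. For a single loss, Bellec and Yang (2019) come within $C/n$ of the best member of an ordered family of linear estimates.
- Beyond ellipsoids, Donoho and Johnstone (1998) and Zhang (2005) obtain sharp results for $k=0$ over Besov bodies of wavelet coefficients. Their norms are at best equivalent to those above, so the constants do not transfer. Aggregation [Nemirovski (2000)] gives sharp adaptation to general classes, also for a single loss.
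- For derivatives over other classes, Cai (2002) and Liu and Li (2020) obtain rates but not constants.

We improve Efromovich's theorem in two directions. Section 2 replaces the ellipsoid by a general convex class, subject to a condition on its modulus of continuity, and gives a data-driven version under a somewhat stronger condition. Section 3 returns to a given ellipsoid and replaces $o(1)$ by $\exp(-cn^{1/(2\alpha+1)})$. Section 4 shows that this remainder is positive and that the condition on the modulus cannot be dropped.

Throughout, a *prior* is a probability measure with finite support. We use two scaling inequalities:

$$R_k(s,\mathcal F)\le\frac ns\,R_k(n,\mathcal F)\quad(s\le n,\ \mathcal F\text{ convex}),\qquad R_k(n,c\mathcal F)\le c^2R_k(n,\mathcal F)\quad(c\ge1).\tag{1.2}$$

Both follow from the identity $R_k(n,f_0+c\mathcal F)=c^2R_k(c^2n,\mathcal F)$. For the first, take $c^2=s/n$ and note that $(1-c)f+c\mathcal F\subset\mathcal F$ when $f\in\mathcal F$.

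## 2. Simultaneously sharp estimates for convex classes

Following Donoho and Liu (1991), define the modulus of continuity

$$\omega_k(\varepsilon)=\sup\{\|f-g\|_k:\ f,g\in\mathcal F,\ \|f-g\|\le\varepsilon\}.$$

**THEOREM 2.1.** *Let $K$ consist of $M\ge2$ orders. Let $\mathcal F$ be a convex class with more than one element that is bounded in $\|\cdot\|_k$ for each $k\in K$. Then, for every $n$,*

$$\Delta_n(\mathcal F,K)\le2\rho_n+2\rho_n^2,\qquad \rho_n=\max_{k\in K}\frac{\omega_k\big(\sqrt{2\ln M/n}\big)}{R_k^{1/2}(n,\mathcal F)}.$$

The condition $\rho_n\to0$ says that each problem is much harder than its two-point subproblems.

To remove the knowledge of $\mathcal F$, call a pair $(\mathcal F,k)$ *regular* if there are $\beta>k$ and $\gamma<1-k/\beta$ such that $\mathcal F$ is bounded in $\|\cdot\|_\beta$ and $R_k(n,\mathcal F)\ge n^{-\gamma}$ for large $n$. A *chain* is a family of classes, possibly uncountable, that is totally ordered by inclusion.

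**THEOREM 2.2.** *Let $\mathcal C$ be a countable union of chains of convex classes. There is an estimate $\hat f_n$, depending only on $\mathcal C$ and the data, such that*

$$\mathcal R_k(\hat f_n,\mathcal F)=(1+o(1))R_k(n,\mathcal F)\tag{2.1}$$

*for every $\mathcal F\in\mathcal C$ and every integer $k\ge0$ for which $(\mathcal F,k)$ is regular.*

**COROLLARY 2.1.** (i) *For all $\alpha\ge2$, $1\le p\le\infty$ and $Q>0$, we have $\Delta_n(W_p^\alpha Q,K_\alpha)\to0$.*

(ii) *One data-driven estimate satisfies (2.1) with $\mathcal F=W_p^\alpha Q$ for all $\alpha\ge1$, $1\le p\le\infty$, $Q>0$ and all $k\in K_\alpha$ such that $p(2\alpha+1)>4k+2$.*

The last restriction always holds when $p\ge2$. The case $p=2$ of (ii) is the conclusion of Efromovich's theorem. Part (i) also covers the sparse zone $p(2\alpha+1)\le4k+2$. The proof shows that both theorems apply, for $k\in K_\alpha$, to any convex class between $W_\infty^\alpha Q'$ and $W_2^\alpha Q$. An example is $W_2^\alpha Q\cap\{f''\ge-1\}$ with $\alpha\ge2$.

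The idea is that a posterior mean is optimal for all the losses $\|\cdot\|_k^2$ at once. The difficulty is that different losses face different priors, and we deal with it by mixing them. After averaging over slightly larger noise levels, the posterior mean of the mixture is within $O(n^{-1/2})$, in $L_2$, of that of each component. The modulus then converts this into a bound for derivatives.

The mean bound in Lemma 2.2 below comes from the relation between entropy and estimation error of Duncan (1970) and Verdú (2010). The averaging is that of progressive mixtures [Yang and Barron (1999)]. Chernov and Vovk (2009) study a related problem in sequential prediction, where each expert has its own loss.

**LEMMA 2.1.** *Let $D\subset L_2$ be closed, bounded and convex. For $m=1,\dots,M$, let $\|\cdot\|_{k_m}$ be bounded on $D$ and on a class $\mathcal F_m$. Suppose that for every choice of priors $\nu_m$ on $\mathcal F_m$, some $D$-valued, possibly randomized, estimate has $\nu_m$-average risk in $\|\cdot\|_{k_m}^2$ at most $t_m$ for all $m$. Then some estimate satisfies $\mathcal R_{k_m}(\hat f,\mathcal F_m)\le t_m$ for all $m$.*

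PROOF. Jensen's inequality removes the randomization. Let $P_0$ be the law of pure noise, which is equivalent to every $P_f$. The $D$-valued estimates form a weakly compact convex subset of $L_2(P_0;L_2)$. On this set each risk is finite and convex. It is lower semicontinuous by Fatou's lemma, and hence weakly lower semicontinuous.

For a prior $\nu$ on the pairs $(m,f)$ with $f\in\mathcal F_m$, put
$$\Phi(\hat f,\nu)=\int\big(E_f\|\hat f-f\|_{k_m}^2-t_m\big)\,d\nu .$$
By assumption, $\sup_\nu\min_{\hat f}\Phi\le0$. Fan's (1953) theorem allows the interchange of $\sup$ and $\min$ for a function that is concave in one variable and convex and lower semicontinuous in the other, when the latter ranges over a compact set. Hence $\min_{\hat f}\sup_\nu\Phi\le0$. □

With $M=1$, the lemma shows that for a bounded convex class the minimax risk is the supremum of the Bayes risks.

Now fix priors $\nu_1,\dots,\nu_M$, and let $H$ be the finite-dimensional span of their supports. Project the observation on $H$ and multiply by $n$ to obtain $X_n$. Adding an independent Brownian bridge to $(s/n)X_n$ gives a process
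$$X_s=sf+W_s,\qquad 0\le s\le n,$$
where $W_s$ is a standard Brownian motion in $H$. Thus $X_s$ carries the information of (1.1) with $s$ in place of $n$.

Let $h_m(s)$ and $g(s)$ be the posterior means, given $X_s$, under $\nu_m$ and under $M^{-1}\sum\nu_m$. Write $\mathbb E_m$ for expectation when $f$ is drawn from $\nu_m$.

**LEMMA 2.2.** *The variable $V_m=\int_0^n\|g(s)-h_m(s)\|^2ds$ satisfies $\mathbb E_mV_m\le2\ln M$ and $\mathbb E_me^{V_m/8}\le M^{1/2}$.*

PROOF. Put $L_m(s)=\int\exp(\langle f,X_s\rangle-s\|f\|^2/2)\,d\nu_m$ and $L=M^{-1}\sum L_m$. Itô's formula gives $dL_m=L_m\langle h_m,dX\rangle$ and $dL=L\langle g,dX\rangle$. When $f$ is drawn from $\nu_m$, the innovation $\widetilde W_s=X_s-\int_0^sh_m$ is a Brownian motion. With $U=\int_0^n\langle g-h_m,d\widetilde W\rangle$,

$$-\ln M\le\ln\frac{L(n)}{L_m(n)}=U-\frac{V_m}2 .$$

The integrand of $U$ is bounded, so $\mathbb E_mU=0$ and $\mathbb E_me^{U/2-V_m/8}=1$. The first identity gives the first claim. The second gives the other, because $U/2-V_m/8\ge V_m/8-\frac12\ln M$. □

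PROOF OF THEOREM 2.1. Take priors $\nu_k$, $k\in K$, on $\mathcal F$. Put $\rho=\rho_n$, $\eta=\rho/(1+\rho)$ and $\varepsilon^2=2\ln M/n$. Use the estimate $g(S)$, where $S$ is independent and uniform on $[(1-\eta)n,n]$. For each $s$,

$$\mathbb E_k\|g(s)-f\|_k^2=\mathbb E_k\|h_k(s)-f\|_k^2+\mathbb E_k\|g(s)-h_k(s)\|_k^2 .$$

For $s\ge(1-\eta)n$, (1.2) bounds the first term by $(1+\rho)R_k(n,\mathcal F)$. The segment joining $g(s)$ and $h_k(s)$ lies in $\mathcal F$, so

$$\|g(s)-h_k(s)\|_k^2\le\omega_k^2(\varepsilon)\big(1+\varepsilon^{-2}\|g(s)-h_k(s)\|^2\big).$$

By Lemma 2.2, the average of the second term over $S$ is at most
$$\omega_k^2(\varepsilon)(1+1/\eta)\le(\rho+2\rho^2)R_k(n,\mathcal F).$$
Apply Lemma 2.1 with $D$ the closure of $\mathcal F$. □

PROOF OF THEOREM 2.2. For each chain, each integer $k\ge0$, each rational $\beta>k$ and each integer $B\ge1$, consider the subchain of classes on which $\|f\|_\beta\le B$. Enumerate these objects as $(\mathcal C_i,k_i,\beta_i,B_i)$. Put $\eta=1/\ln n$ and $\varepsilon^2=n^{-1}\ln^3n$.

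We show that for each $I$ and all $n\ge n_I$ there is an estimate such that

$$\mathcal R_{k_i}^{1/2}(\hat f,\mathcal F)\le(1+2\eta)R_{k_i}^{1/2}(n,\mathcal F)+5B_i\varepsilon^{1-k_i/\beta_i},\qquad\mathcal F\in\mathcal C_i,\ i\le I.\tag{2.2}$$

This suffices. Take $n_I$ increasing, and use the $I$th estimate for $n_I\le n<n_{I+1}$. For a regular pair, $\beta$ may be lowered to a rational number, and then the last term in (2.2) is negligible.

Let $B_*=\max_{i\le I}B_i$. Consider the levels $a_l=n^{-1}(1+\eta)^l$, $l\ge0$, up to the first that exceeds $B_*^2$. Let $\mathcal F_{il}$ be the union of those $\mathcal F\in\mathcal C_i$ with $R_{k_i}(n,\mathcal F)\le a_l$. Each $\mathcal F\in\mathcal C_i$ lies in some $\mathcal F_{il}$ with

$$a_l\le(1+\eta)R_{k_i}(n,\mathcal F)+n^{-1}.\tag{2.3}$$

Choose a prior $\nu_m$ on each nonempty union, where $m=(i,l)$. There are $M=O(\ln^2n)$ of them. Let $\bar g$ and $\bar h_m$ be the averages of $g(s)$ and $h_m(s)$ over $[(1-\eta)n,n]$. Since $\mathcal C_i$ is a chain, $\nu_m$ is carried by a single class whose minimax risk is at most $a_l$. Therefore, by (1.2) and Lemma 2.2,

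$$\mathbb E_m\|\bar h_m-f\|_{k_i}^2\le\frac{a_l}{1-\eta},\qquad \mathbb P_m\{\|\bar g-\bar h_m\|>\varepsilon\}\le\mathbb P_m\{V_m>\ln^2n\}\le M^{1/2}e^{-(\ln^2n)/8}.\tag{2.4}$$

Let $\Pi_u$ retain the Fourier terms with $\sigma_j\le u$. We truncate by the discrepancy principle: $\hat f=\Pi_{\hat u}\bar g$, where $\hat u$ is the least $u\ge0$ with $\|\bar g-\Pi_u\bar g\|\le2\varepsilon$.

Put $u_i=(B_i/\varepsilon)^{1/\beta_i}$ and $u_*=\max_{i\le I}u_i$. If $\|h\|_{\beta_i}\le B_i$, then $\|h-\Pi_{u_i}h\|\le\varepsilon$. Since $\bar g$ is a convex combination of such functions, $\hat u\le u_*$. So $\hat f$ takes values in
$$D=\{h:h=\Pi_{u_*}h,\ \|h\|\le B_*\}.$$

On the event $\|\bar g-\bar h_m\|\le\varepsilon$, we have $\hat u\le u_i$ and $\|\hat f-\bar h_m\|\le3\varepsilon$. Splitting the frequencies at $u_i$ gives

$$\|\hat f-\bar h_m\|_{k_i}\le3\varepsilon u_i^{k_i}+B_iu_i^{k_i-\beta_i}\le4B_i\varepsilon^{1-k_i/\beta_i}.$$

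Off this event the same norm is bounded by a fixed power of $n$. By (2.4), that case contributes at most $n^{-1}$ to the mean square for large $n$, uniformly in the priors. Hence

$$\big(\mathbb E_m\|\hat f-f\|_{k_i}^2\big)^{1/2}\le\Big(\frac{a_l}{1-\eta}\Big)^{1/2}+4B_i\varepsilon^{1-k_i/\beta_i}+n^{-1/2}.$$

Lemma 2.1 and (2.3) give (2.2). □

PROOF OF COROLLARY 2.1. Put $q=(1/p-1/2)_+$ and $\alpha_p=\alpha-q$. For real $0\le k<\alpha_p$ and $u\ge1$,

$$\sup_{f\in W_p^\alpha Q}\|f-\Pi_uf\|_k\le Cu^{k-\alpha_p}.$$

This is immediate for $p\ge2$. For $p<2$, the Hausdorff–Young inequality bounds $(\sigma_j^\alpha\theta_j)$ in $\ell_{p/(p-1)}$. Hölder's inequality then bounds the left side by $C(\sum_{\sigma_j>u}\sigma_j^{(k-\alpha)/q})^q$, which has the stated order. Taking $u=1$ and $u=\varepsilon^{-1/\alpha_p}$ shows that the class is bounded in $\|\cdot\|_\beta$ for $\beta<\alpha_p$, and that $\omega_k(\varepsilon)\le C\varepsilon^{1-k/\alpha_p}$ for $\varepsilon\le1$.

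We also need the classical lower bounds

$$R_k\ge cn^{-2(\alpha-k)/(2\alpha+1)}\quad(\text{all }p),\qquad R_k\ge c(n^{-1}\ln n)^{1-k/\alpha_p}\quad(p\le2).$$

To obtain them, take a smooth bump $\psi$ with zero integral, supported in $(0,1)$, and put $\psi_l(t)=\psi(Jt-l)$, $0\le l<J$. Assouad's lemma for the functions $cJ^{-\alpha}\sum\pm\psi_l$ with $J\asymp n^{1/(2\alpha+1)}$ gives the first. Fano's lemma for the functions $cJ^{1/p-\alpha}\psi_l$ with $J\asymp(n/\ln n)^{1/(2\alpha_p)}$ gives the second. See Tsybakov (2009), Chapter 2, for both lemmas.

The first bound gives $\rho_n\to0$ for $p\ge2$, and the second gives it for $p<2$. This proves (i).

The first bound also shows that the pair is regular when $2(\alpha-k)/(2\alpha+1)<1-k/\alpha_p$. For $k\in K_\alpha$, this is equivalent to $p(2\alpha+1)>4k+2$. For fixed $\alpha$ and $Q$, the classes $W_p^\alpha Q$ form a chain, so Theorem 2.2 gives (ii) for all rational $Q$. For arbitrary $Q$ and rational $Q'>Q$, (1.2) yields
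$$\mathcal R_k(\hat f_n,W_p^\alpha Q)\le(1+o(1))\,(Q'/Q)\,R_k(n,W_p^\alpha Q).$$
Let $Q'\downarrow Q$. □

## 3. For a given ellipsoid the remainder is exponentially small

**THEOREM 3.1.** *For every $\alpha\ge2$ and $Q>0$ there is $c>0$ such that, for large $n$, an estimate depending on $(\alpha,Q)$ satisfies*

$$\mathcal R_k(\hat f_n,W_2^\alpha Q)\le\big(1+\exp\{-cn^{1/(2\alpha+1)}\}\big)R_k(n,W_2^\alpha Q),\qquad k=0,\dots,\alpha-1.$$

The comparison is with the exact minimax risk at the given $n$, not with its asymptotic value.

The reason is that the $k$th problem is hard only near one spectral profile, and the profiles for different $k$ can be distinguished with exponentially small error. Away from its profile, each problem has room to spare. Lemma 3.2 shows that a Bayes estimate keeps this room even on a part of the prior with exponentially small weight.

Set $N=n^{1/(2\alpha+1)}$, $x_j=\sigma_j/N$ and $\mu_j=n^{1/2}\theta_j$. We observe $y_j=\mu_j+\xi_j$ with independent standard normal $\xi_j$, and the class becomes
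$$\Theta=\Big\{\mu:\sum x_j^{2\alpha}\mu_j^2\le QN\Big\}.$$
The $k$th loss, multiplied by $nN^{-2k}$, is given by $|\mu|_k^2=\sum x_j^{2k}\mu_j^2$. Let $r_k$ be the corresponding minimax risk. A filter $(\lambda_jy_j)$ has risk

$$\ell_k(\lambda,\mu)=\sum x_j^{2k}\{(1-\lambda_j)^2\mu_j^2+\lambda_j^2\}.$$

We use Pinsker's (1980) theorem in the form due to Tsybakov (1997), recorded in Efromovich (1998), (1.2)–(1.3). It states that $r_k\asymp N$ and $\sup_\Theta\ell_k(\lambda_k,\cdot)=r_k+o(N)$, where

$$\lambda_{kj}=\big(1-(x_j/b_k)^{\alpha-k}\big)_+,\qquad b_k^{2\alpha+1}=\frac{\pi Q(\alpha+k+1)(2\alpha+1)}{\alpha-k}.$$

For $0<a<\min_kb_k/2$, put

$$\mathcal B=\{j:a<x_j\le2a\},\qquad T(\mu)=\frac1N\sum_{\mathcal B}\mu_j^2,\qquad\tau_k=\frac1\pi\int_a^{2a}\big\{(b_k/x)^{\alpha-k}-1\big\}dx.$$

As $a\to0$, $\tau_k\asymp a^{1-\alpha+k}$. We may therefore fix $a$ so that the $\tau_k$ are distinct. Let $4d$ be their least separation. Note that $|\mathcal B|\le CN$ and $T\le C$ on $\Theta$.

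Direct integration gives, for a standard normal $\xi$,

$$E\exp\{u(\xi^2-1)+v\xi\}\le\exp(2u^2+v^2),\qquad|u|\le1/4.\tag{3.1}$$

By Chernoff's bound, the unbiased estimate $\hat T=N^{-1}\sum_{\mathcal B}(y_j^2-1)$ therefore satisfies

$$\sup_{\mu\in\Theta}P_\mu\{|\hat T-T(\mu)|\ge d\}\le2e^{-cN}.\tag{3.2}$$

**LEMMA 3.1.** *There is $t>0$ such that, for large $n$ and each $k$, two filters $\lambda_k^\pm$ with weights in $[0,1]$ satisfy*

$$\ell_k(\lambda_k^\pm,\mu)\le r_k+tdN\mp2tN(T(\mu)-\tau_k),\qquad\mu\in\Theta.$$

PROOF. For $j\in\mathcal B$, replace $\lambda_{kj}$ by $\lambda_{kj}\pm te_j$, where $e_j=1/\{x_j^{2k}(1-\lambda_{kj})\}$. On $\mathcal B$, the $e_j$ are bounded and the $\lambda_{kj}$ are bounded away from 0 and 1. So the new weights lie in $[0,1]$ for small $t$. The risk changes by

$$\mp2t\sum_{\mathcal B}\Big(\mu_j^2-\frac{\lambda_{kj}}{1-\lambda_{kj}}\Big)+t^2\sum_{\mathcal B}x_j^{2k}e_j^2(1+\mu_j^2).$$

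The first sum is $N(T(\mu)-\tau_k)+o(N)$, by convergence of Riemann sums. The second is at most $CN$. Fix $t$ with $Ct\le d/2$. □

**LEMMA 3.2.** *Let $\nu$ and $\bar\nu$ be priors on $\Theta$ with $\bar\nu\ge e^{-z}\nu$, and let $\delta$ be the posterior mean under $\bar\nu$. Let $\lambda$ have weights in $[0,1]$, with $\sup_\Theta\ell_k(\lambda,\cdot)\le C_0N$. Then, for $A\ge1$ and $0<s\le A^{-2k}/8$,*

$$\int E_\mu|\delta-\mu|_k^2\,d\nu\le\int\ell_k(\lambda,\mu)\,d\nu+\frac zs+8sA^{2k}C_0N+4QA^{-2(\alpha-k)}N .$$

PROOF. Since $\delta$ and $\mu$ belong to $\Theta$, the coordinates with $x_j>A$ contribute at most the last term.

For the other coordinates, draw $\mu'$ from the $\bar\nu$-posterior given $y$, and put $\xi'=y-\mu'$. We have $\partial\delta_j/\partial y_j=\operatorname{Var}(\mu_j'\mid y)$. Stein's (1981) identity gives

$$E_\mu(\delta_j-\mu_j)^2-E_\mu(\lambda_jy_j-\mu_j)^2=E_\mu\big\{(\delta_j-y_j)^2+2\operatorname{Var}(\mu'_j\mid y)-(1-\lambda_j)^2y_j^2-2\lambda_j\big\}.$$

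Now use
$$(\delta_j-y_j)^2+\operatorname{Var}(\mu_j'\mid y)=E(\xi_j'^2\mid y),\qquad \operatorname{Var}(\mu_j'\mid y)\le E\{(\mu_j'-\lambda_jy_j)^2\mid y\}.$$
After substituting $y_j=\mu_j'+\xi_j'$, the expression in braces is at most $E(Z_j\mid y)$, where

$$Z_j=2\lambda_j(\xi_j'^2-1)-2(1-\lambda_j)\mu_j'\xi_j' .$$

Put $Z=\sum_{x_j\le A}x_j^{2k}Z_j$. If $y$ has the $\bar\nu$-marginal law, then $\xi'$ is standard normal noise independent of $\mu'$. In that case (3.1) gives
$$Ee^{sZ}\le\exp(8s^2A^{2k}C_0N).$$
If instead $y$ has the $\nu$-marginal law, the density of $(y,\mu')$ is multiplied by at most $e^z$. Under this second law, Jensen's inequality gives $sEZ\le z+8s^2A^{2k}C_0N$. □

PROOF OF THEOREM 3.1. For each $k$, divide $\Theta$ into

$$\Theta_k^0=\{|T-\tau_k|\le d\},\qquad\Theta_k^\pm=\{\pm(T-\tau_k)>d\},$$

ignoring empty parts. Take arbitrary priors $\nu_k^0$ and $\nu_k^\pm$ on these sets. Let $\delta$ be the posterior mean under

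$$\bar\nu\propto\sum_k\big(\nu_k^0+e^{-\kappa N}\nu_k^++e^{-\kappa N}\nu_k^-\big),$$

where $\kappa>0$ will be chosen below.

By Lemma 3.1, the filter $\lambda_k^\pm$ has risk at most $r_k-tdN$ on $\Theta_k^\pm$, and at most $C_0N$ on $\Theta$. Apply Lemma 3.2 with $z=\kappa N+\ln(3\alpha)$. Choose first $A$, then $s$, then $\kappa$, independently of $n$, $k$ and the priors, so that each of its three error terms is at most $tdN/3$ for large $n$. Then the $\nu_k^\pm$-average $k$th risk of $\delta$ is at most $r_k$.

It remains to consider $\nu_k^0$. Let $m_k$ be its marginal density, $\delta_k$ its posterior mean, and $p_k(y)$ the posterior probability of this component of $\bar\nu$. Then $\delta=p_k\delta_k+(1-p_k)\delta'$ with $\delta'\in\Theta$. Since $|\mu|_k^2\le Qn$ on $\Theta$, we get $|\delta-\delta_k|_k^2\le4Qn(1-p_k)$. The Bayes risk of $\nu_k^0$ is at most $r_k$. Hence the $\nu_k^0$-average risk of $\delta$ is at most

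$$r_k+4Qn\int m_k(1-p_k)\le r_k+4Qn\Big\{\sum_{r\ne k}\int\min(m_k,m_r)+2\alpha e^{-\kappa N}\Big\}.$$

The values of $T$ on $\Theta_k^0$ and $\Theta_r^0$ differ by at least $2d$. The integral of $\min(m_k,m_r)$ is at most the sum of the two error probabilities of any test, so (3.2) bounds it by $4e^{-cN}$.

Thus every one of the average risks is at most $r_k(1+e^{-c'N})$ for large $n$. Lemma 2.1, with $D=\Theta$, completes the proof. □

## 4. The remainder cannot be removed

Efromovich (1998) showed that linear estimates are not simultaneously sharp. Part (i) below shows that no estimate at all is simultaneously exactly minimax. Part (ii) shows that convexity alone is not enough for simultaneous sharpness.

**THEOREM 4.1.** (i) *For $\alpha\ge2$ and $Q>0$, there is $C$ such that $\Delta_n(W_2^\alpha Q,\{0,1\})\ge e^{-Cn}$ for large $n$.*

(ii) *There is a convex class $\mathcal F$, bounded in $\|\cdot\|_k$ for $k\le2$, with $\limsup_n\Delta_n(\mathcal F,\{1,2\})>0$.*

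The exponent in (i) does not match that of Theorem 3.1, and we leave the exact exponent open.

PROOF. We begin with a general bound in the model $y=\mu+\xi$. Let $\nu_1,\nu_2$ be priors that are symmetric under $\mu\mapsto-\mu$ and carried by $\{\sum\mu_j^2\le z\}$. Consider two weighted quadratic losses whose weights are all at least $w$. For an estimate $\delta$, let $e_i$ be the excess of its $\nu_i$-average $i$th risk over the Bayes risk. Let $E_i$ denote marginal expectation under $\nu_i$. We claim that, for any square integrable statistic $S$,

$$e_1+e_2\ge we^{-3z/2}\Big\{\frac{(E_1S-E_2S)^2}{E_1S^2+E_2S^2}\Big\}^2.\tag{4.1}$$

Let $m_i$ be the marginal densities with respect to $P_0$. The posterior means are $\nabla\ln m_i$, and $\int m_i^2dP_0\le e^z$. By symmetry, $m_i\ge e^{-z/2}$. Hence
$$e_i\ge we^{-z/2}\int|\delta-\nabla\ln m_i|_0^2\,dP_0 .$$
For $u=\ln(m_1/m_2)$, the Gaussian Poincaré inequality now gives $\operatorname{Var}_{P_0}u\le2e^{z/2}(e_1+e_2)/w$. On the other hand,

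$$2\int\frac{(m_1-m_2)^2}{m_1+m_2}dP_0\le\int(m_1-m_2)u\,dP_0\le\big(2e^z\operatorname{Var}_{P_0}u\big)^{1/2}.$$

By the Cauchy–Schwarz inequality, the first integral is at least the ratio in braces in (4.1). This proves the claim.

For a symmetric class, symmetrizing a prior cannot lower its Bayes risk. So, by Lemma 2.1, there are symmetric priors whose Bayes risks are within any $\zeta>0$ of the minimax risks.

(i) Take such priors on $\Theta$ for $k=0$ and $k=1$. Averaging the inequality of Lemma 3.1 shows that, for small $\zeta$, the mean of $T$ under the $k$th prior is within $d$ of $\tau_k$. Thus the two means of $\hat T$ differ by at least $2d$, while its second moments are bounded.

Use (4.1) with $S=\hat T$, $z=Qn$ and $w=N^{-2}$. If an estimate has maximal risks at most $(1+\Delta)r_k$ for $k=0,1$, then
$$\Delta(r_0+r_1)+2\zeta\ge cN^{-2}e^{-3Qn/2}.$$
Let $\zeta\to0$.

(ii) Consider first the planar problem with unit noise, parameter set $G=\{(u,v):u^2+8v^2\le b^2\}$ and losses $u^2+4^kv^2$, $k=1,2$. Let $r_k^\circ$ be its minimax risks. The two-point priors on $(\pm b,0)$ and $(0,\pm b/\sqrt8)$ show that, for a small fixed $b$, we have $r_1^\circ>0.9b^2$ and $r_2^\circ>1.8b^2$.

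The zero estimate bounds the Bayes risks of any prior by $b^2-4Ev^2$ and $b^2+8Ev^2$, respectively. So nearly least favorable priors have $Ev^2\le0.025b^2$ for $k=1$ and $Ev^2\ge0.1b^2$ for $k=2$. Inequality (4.1), with $S=y_2^2$, shows that the price $\Delta^\circ$ of the planar problem is positive.

Now put $l_i=2^{2^i}$, $n_i=l_i^6$ and

$$\mathcal F=\Big\{\sum_{i\ge1}n_i^{-1/2}(u_i\varphi_{2l_i}+v_i\varphi_{4l_i}):\ (u_i,v_i)\in G\Big\}.$$

This class is convex, and it is bounded in $\|\cdot\|_k$ for $k\le2$. At $n=n_i$, estimate the earlier pairs by their empirical values, the $i$th pair by a planar minimax rule, and the later pairs by zero. This gives

$$R_k(n_i,\mathcal F)\le(2\pi l_i)^{2k}n_i^{-1}(r_k^\circ+o(1)),\qquad k=1,2.$$

Conversely, setting all other pairs to zero turns any estimate into a randomized estimate for the planar problem. Hence $\liminf_i\Delta_{n_i}(\mathcal F,\{1,2\})\ge\Delta^\circ>0$. □
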